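# Active Diagnosis Beyond the Observer: Exact Growth Rates and a Complexity Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much of the cost of active diagnosis is explained by the observer of a plant. Plants are deterministic finite automata with $n$ states, only observable events can be disabled, and the closed loop must be live. Hu, Miao, Komenda, and Li enforce diagnosability by pruning a state-partition automaton (SPA) along its observer, assuming that the set of observations at which faults can occur is finite. We determine what happens without this assumption.

Up to polynomial factors, and with alphabets of polynomial size, the worst-case optimal delay and supervisor size are $6^n$ for general plants and $4^n$ for SPAs. If the states record whether a fault has occurred, they are $3^n$ and $2^n$. For such fault-recording SPAs, active diagnosis is EXPTIME-complete even with two observer states. On this class we also prove a dichotomy: confining the fault observations to a fixed language makes the problem polynomial if the language contains no repeatable choice between two controllable events, and leaves it EXPTIME-complete otherwise. For modular plants with shared unobservable events, the problem is 2EXPTIME-complete even when the global observer has two states.

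## I. Introduction

A discrete-event system (DES) is diagnosable if its observable events reveal every fault within a bounded delay [1]. When a plant lacks this property, a supervisor may restore it by disabling events, provided that the system keeps running. This is the problem of *active diagnosis* [2]. Its main costs are the detection delay, the memory of the supervisor, and the time needed for synthesis.

Haar et al. [3] prove that active diagnosis is EXPTIME-complete and that the worst-case delay and supervisor size are $2^{\Theta(n)}$. Böhm et al. [4] extend the approach to observable quiescence. Games have also been used to enforce a prescribed delay [5] and to enforce prognosability [6]. The bounds of [3] fix the exponent only up to a constant factor, and they do not say whether the problem is easy when the observer is small.

Hu, Miao, Komenda, and Li [7] treat prognosis and diagnosis together through pre-normality. Their algorithm prunes an SPA according to its observer, with stated complexity $O(2^nn^2)$, where the exponential factor is the size of the observer. For diagnosis, the number $N_o$ of observer states serves as a deadline. Their Theorem 2 assumes that the set $P(\Psi(\Sigma_f))$ of observations of fault-ending strings is finite, which excludes plants that may fail at arbitrarily late times.

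We determine how far this assumption can be weakened and what is lost when it is dropped. As in [2], [3], we require a live closed loop, which the algorithm of [7] does not check. Our contributions are the following.

1. For fault-recording SPAs with two observer states and a fixed observable alphabet, active diagnosis is EXPTIME-complete and the worst-case optimal delay is $\Theta(2^n)$ (Theorem 1).
2. We find the exact base of the worst-case optimal delay and supervisor size for four classes of plants, allowing alphabets of polynomial size (Theorem 2). The bases are 2, 3, 4, and 6. This sharpens the $2^{\Theta(n)}$ bounds of [3] and shows that time $O(2^nn^2)$ does not suffice to write down a supervisor automaton for every solvable SPA.
3. For fault-recording SPAs, we characterize the languages $F$ for which the assumption $P(\Psi(\Sigma_f))\subseteq F$ makes the problem polynomial (Theorem 3).
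4. For products of constant-size modules with shared unobservable events, we prove 2EXPTIME-completeness and a doubly exponential delay bound, with two global observer states (Theorem 4).

Several tools come from earlier work. The upper bound is the construction of [3], based on the breakpoint method [8], with a finer count of states. Encoding an alternating computation in a state estimate goes back to Reif [9]. Our counters adapt those of Ryzhikov [10], including his ideas of shifting a counter and of resetting it after an illegal move. The main new tool is a way to run programs on the labels of a diagnoser with only logarithmically many extra states.

Section II fixes the notation, and Section III gives the upper bounds. Sections IV–VII prove the four theorems in order. Section VIII concludes.

## II. Preliminaries and Concepts

### A. Plants and estimates

A *plant* is a deterministic finite automaton $G=(Q,\Sigma,\delta,q_0)$ with a partial transition function, and $n=|Q|$. The observable, controllable, and fault events form the sets $\Sigma_o$, $\Sigma_c$, and $\Sigma_f\subseteq\Sigma\setminus\Sigma_o$. The projection onto $\Sigma_o^*$ is $P$. A string is *faulty* if it contains a fault, and $\Psi(\Sigma_f)=L(G)\cap\Sigma^*\Sigma_f$. We assume:

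> **(A1)** Every state has an outgoing transition, and there is no cycle of unobservable events.
>
> **(A2)** $\Sigma_c\subseteq\Sigma_o$.

A prefix-closed normal sublanguage never cuts off an unobservable event, so (A2) is no restriction for the normal closed loops of [7].

For $T\subseteq Q$ and $w\in\Sigma_o^*$, put $T\cdot w=\{\delta(q,s): q\in T,\ P(s)=w\}$. For $w\in P(L(G))$, let $U(w)$ and $V(w)$ be the sets of states reached by the non-faulty and the faulty strings with observation $w$. The pair $D(w)=(U(w),V(w))$ is an *estimate*, and it is *certain* if $U(w)=\emptyset$. Estimates are the states of the *diagnoser*. We write $D\sigma$ for the successor of $D$ under a feasible event $\sigma$. Successors of certain estimates are certain, and $V(u)\cdot w\subseteq V(uw)$.

The sets $U(w)\cup V(w)$ are the *observer states*, and $N_o$ is their number. The plant is an *SPA* if its observer states are pairwise disjoint. It is *fault-recording* if no state is reached by both a faulty and a non-faulty string. In that case, the observer and the diagnoser coincide.

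### B. Active diagnosis

A *pattern* is a set $\gamma$ with $\Sigma_o\setminus\Sigma_c\subseteq\gamma\subseteq\Sigma_o$. A supervisor $S$ maps each observation to the pattern of enabled observable events. A pattern is *admissible* at $(U,V)$ if every state in $U\cup V$ has an unobservable transition or a transition in the pattern. Thus, the closed loop is live if and only if $S(w)$ is admissible at $D(w)$ for every closed-loop observation $w$.

**Definition 1.** The *delay* of $S$ is the least $d$ such that every closed-loop observation $uw$ with $|w|\ge d$ satisfies
$$V(u)\cdot w=\emptyset\quad\text{or}\quad U(uw)=\emptyset. \tag{1}$$
The supervisor is *valid* if its closed loop is live and its delay is finite. A plant is *solvable* if it has a valid supervisor. In that case, $\operatorname{delay}(G)$ is the least delay of a valid supervisor, and $\operatorname{mem}(G)$ is the least number of states of a deterministic automaton over $\Sigma_o$, with a pattern at each state, that realizes one. ⋄

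Condition (1) says that a fault is detected once $d$ observations have followed it. By (A1), finite delay is ordinary diagnosability of the closed loop.

In all our constructions, $f$ is the only fault event and $z$ is an uncontrollable observable event. A *silent* transition carries an unobservable non-fault event, which is used nowhere else unless stated otherwise.

## III. Upper Bounds

Let $\Phi=\sum_{(U,V)}2^{|V|}$, where the sum ranges over all estimates. The following lemma is essentially from [3], and its last inequality is the usual verifier argument [11].

**Lemma 1.** *Solvability is decidable in time polynomial in $\Phi$ and the size of $G$. If $G$ is solvable, then*
$$\operatorname{mem}(G)\le\Phi,\qquad \operatorname{delay}(G)\le2\Phi,\qquad \operatorname{delay}(G)\le n^2\operatorname{mem}(G).$$

*Proof.* Given a set $\mathcal D$ of estimates, consider a game on the positions $(D,T)$ with $D=(U,V)\in\mathcal D$ and $T\subseteq V$. The supervisor chooses an admissible pattern whose feasible events all lead into $\mathcal D$. The opponent chooses one such event $\sigma$, and the play moves to $(D\sigma,T\cdot\sigma)$. A position is a *target* if $T=\emptyset$ or $D$ is certain. Call $\mathcal D$ *closed* if, from every position $((U,V),V)$, the supervisor can force a target in one or more moves.

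The estimates visited under a valid supervisor form a closed set, by (1). Conversely, suppose that a closed set contains the initial estimate. There are at most $\Phi$ positions, so a positional attractor strategy reaches a target within $\Phi$ moves. Play this strategy, resetting $T$ to the current $V$ at each target. This supervisor has at most $\Phi$ states. Any $2\Phi$ consecutive observations contain a complete phase between two resets, so its delay is at most $2\Phi$.

The largest closed set is found by repeatedly deleting the estimates that violate the condition. Enlarging a pattern preserves admissibility. Hence, each attractor step only needs to test the largest set of events that leads into the desired positions.

Finally, suppose that a valid supervisor with $M$ states violates (1) with $|w|=n^2M$. Take a faulty run and a non-faulty run that witness the violation. At two prefixes of $w$, the triples formed by the states of these runs and of the supervisor coincide. Repeating the intervening segment gives arbitrarily long violations, a contradiction. ∎

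**Lemma 2.** *We have $\Phi\le6^n$ for every plant, $\Phi\le2n4^n$ for SPAs, $\Phi\le3^n$ for fault-recording plants, and $\Phi\le2^n$ for fault-recording SPAs.*

*Proof.* The number $\Phi$ counts triples $(U,V,T)$ with $T\subseteq V$. A state has six possible membership patterns in a triple, and at most three if the plant is fault-recording. For a fault-recording SPA, $\Phi\le\sum_Y2^{|Y|}\le2^n$, since the observer states $Y$ are nonempty and disjoint.

For a general SPA, fix an observer state $Y$ and count the triples with $U\cup V=Y$. Order $Y$ topologically by its unobservable transitions, and let $s$ be the number of its states with no unobservable predecessor in $Y$. Each of these has at most five membership patterns. Every other state is forced into $U$ or into $V$ by a predecessor, which leaves at most four. Hence, there are at most $5^s4^{|Y|-s}$ triples.

For the initial observer state, $s=1$. Any other $Y$ is the successor of some $Y'\ne Y$ under an event $\sigma$, and its $s$ states without predecessors lie in $\delta(Y',\sigma)$. Thus $s\le|Y'|\le n-|Y|$, and $5^s4^{|Y|-s}\le4^{|Y|+s}\le4^n$. Summing over at most $n$ observer states gives the bound. ∎

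## IV. Active Diagnosis with Two Observer States

If faults can occur at all times, recent faults can keep the estimate constant while the runs containing older faults carry out a long computation. We describe this computation as a game.

### A. Mortality games

A *mortality game* consists of finite nonempty sets $R,C,E$ and a map $\Delta:R\times C\times E\to2^R$, extended to subsets of $R$ by union. In each round, Player chooses $c\in C$, Opponent chooses $e\in E$, and the current set $T$ becomes $\Delta(T,c,e)$. Let $\mu(T)\le\infty$ be the least number of rounds in which Player can force the empty set. The function $\mu$ is monotone.

We obtain games from *ring machines*. Such a machine has a state set $Z$ and a circular tape of $K\ge2$ cells, each holding a subset of a finite set $B$. An instruction $c$ has a source state $\zeta_c$ and a bound $X_c\subseteq B$. For each $e\in E$, it specifies a new state $\zeta'$, a set $X'$ to be written, and a head move $d=\pm1$.

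Put $R=Z\cup(\mathbb Z_K\times B)$. We identify a configuration with the set containing its state and all $(i,b)$ such that $b$ is in the cell at offset $i$ from the head. Fix an initial configuration $I$ and a set $J\subseteq R$. The set $C$ consists of the instructions and a letter $\#$. For an instruction $c$, define
$$\Delta(q,c,e)=\begin{cases}\{\zeta'\}\cup(\{-d\}\times X')&\text{if }q=\zeta_c,\\ \{(i-d,b)\}&\text{if }q=(i,b),\ i\ne0,\\ \emptyset&\text{if }q=(0,b),\ b\in X_c,\\ I&\text{otherwise.}\end{cases}$$
The letter $\#$ maps the elements of $J$ to $\emptyset$ and all other elements to $I$.

An instruction $c$ is *applicable* to a configuration if the state is $\zeta_c$ and the scanned cell is a subset of $X_c$. It then yields the successor configuration. The letter $\#$ is applicable if the configuration is a subset of $J$.

**Lemma 3.** *We have $\mu(I)\le\mu(R)\le\mu(I)+1$. Restricting Player to applicable letters does not change $\mu(I)$.*

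*Proof.* The first claim holds because $\#$ maps $R$ into $I$. If $\mu(I)$ is finite, each optimal move strictly decreases $\mu$. An inapplicable letter produces a superset of $I$, so optimal play from $I$ never uses one. ∎

**Lemma 4.** *There is a ring machine with $|Z|=|B|=2$, $|E|=1$, and six instructions such that, for every $K\ge2$ and suitable $I$ and $J$, we have $4^{K-1}\le\mu(R)<\infty$.*

*Proof.* Let $B=\{1,2\}$, and let $\langle i\rangle$ be the subset of $B$ with sum $i\in\{0,1,2,3\}$. The instructions are:

| Name | State | Bound | New state | Write | Move |
|---|---|---|---|---|---|
| $p$ | out | $\emptyset$ | out | $\{2\}$ | $+1$ |
| $d_i$, $i=0,1,2$ | out | $\langle i+1\rangle$ | back | $\langle i\rangle$ | $-1$ |
| $r$ | back | $\{2\}$ | back | $\{1,2\}$ | $-1$ |
| $t$ | back | $\{1\}$ | out | $\{1\}$ | $+1$ |

A *rest configuration* has state out and the marker $\{1\}$ at offset $-1$. Its value is the base-4 number at offsets $0,\dots,K-2$, with the least significant digit first. Let $I$ and $J$ be the rest configurations with values $4^{K-1}-1$ and $0$.

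From a rest configuration of value $v>0$, applicable play passes over $j\le K-2$ empty cells using $p$. It then applies some $d_i$ to a digit $a\le i+1$, after which $r^jt$ is forced. The result is a rest configuration of value
$$v+(i-a)4^j+(4^j-1)\ge v-1.$$
Equality holds if Player chooses the lowest nonzero digit and $i=a-1$. The letter $\#$ is applicable only at rest with value zero. Player can therefore win, but needs at least $4^{K-1}-1$ such excursions followed by $\#$. Lemma 3 completes the proof. ∎

### B. From games to plants

A *round code* for a game consists of:

- a finite nonempty set $W$ of nonempty observable words without $z$, none of which is a proper prefix of another;
- a labeling $\lambda:W\to C\times E$;
- a family $\mathcal H$ of nonempty subsets of $W$.

Let $\Pi$ be the set of proper prefixes of words in $W$. We build a plant whose non-faulty states are the words $p\in\Pi$, with initial state $\varepsilon$. Its faulty states are:

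- $h'$, $x$, and $\bot$;
- the pairs $(q,p)\in R\times\Pi$;
- the *guards* $(H,p)$, where $H\in\mathcal H$ and $p$ is a proper prefix of a word in $H$;
- a state $[X]$ for each set $X=\Delta(q,c,e)$ with $|X|\ge2$.

We also write $[\{q\}]=(q,\varepsilon)$ and $[\emptyset]=x$.

The fault leads from $\varepsilon$ to $h'$. Silent transitions lead from $h'$ to $x$ and to every $(q,\varepsilon)$, $(H,\varepsilon)$, and $[X]$. For $|X|\ge2$, they also lead from $[X]$ to each $(q,\varepsilon)$ with $q\in X$. The event $z$ leads from $x$ and from $\bot$ to $\bot$. Any other observable event $\sigma$ acts as follows.

- If $p\sigma\in\Pi$, then $p\to p\sigma$ and $(q,p)\to(q,p\sigma)$.
- If $p\sigma\in W$, then $p\to\varepsilon$ and $(q,p)\to[\Delta(q,\lambda(p\sigma))]$.
- A guard $(H,p)$ moves to $(H,p\sigma)$ if this state exists, and to $x$ if $p\sigma\in H$.

The plant satisfies (A1), and $P(\Psi(\Sigma_f))=W^*$. After a word in $W^*$, the observer is back in its initial state. After a word in $W^*p$ with $\varepsilon\ne p\in\Pi$, its state consists of $p$ and all pairs with second component $p$. After $z$, it is $\{\bot\}$. Thus, the plant is a fault-recording SPA with $N_o=|\Pi|+1$.

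A *round strategy* assigns an admissible pattern to each $p\in\Pi$. Its *outcomes* are the words of $W$ that it allows. The code is *faithful* if:

1. for every $c\in C$, some round strategy has all its outcomes labeled in $\{c\}\times E$;
2. for every round strategy, there is $c\in C$ such that every pair in $\{c\}\times E$ labels an outcome.

**Lemma 5.** *For a faithful code, the plant is solvable if and only if $\mu(R)<\infty$. In that case, $\operatorname{delay}(G)\ge\mu(R)$.*

*Proof.* Every $w\in W^*$ has the same estimate $(U,V)$, which is not certain. Let $R_w$ be the set obtained from $R$ by playing the labels of the rounds of $w$. By induction, $R_w=\{q:(q,\varepsilon)\in V\cdot w\}$. Consequently:

> (∗) If $R_w\ne\emptyset$, then $V\cdot w\ne\emptyset$. If $R_w=\emptyset$, then the only observable event possible from $V\cdot w$ is $z$, and $z$ makes the estimate certain.

Suppose that $\mu(R)<\infty$. Using property 1, the supervisor plays a winning strategy from $R$ and restarts it after each win. Every faulty run that is still undetected is in $V$ at the next restart. By (∗), its fault is detected at most one observation after that play ends. The supervisor is therefore valid.

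Conversely, let $S$ be valid with delay $d$. In each round, $S$ induces a round strategy, which we complete arbitrarily at the prefixes that $S$ does not allow. Player chooses $c$ by property 2 and extends the observation by an outcome labeled $(c,e)$, where $e$ is Opponent's answer. After $d$ rounds, (1) gives $V\cdot w=\emptyset$, so $R_w=\emptyset$. Hence $\mu(R)\le d$. ∎

**Theorem 1.** *Consider fault-recording SPAs with $N_o=2$.*

*(a) For each $n\ge17$, some solvable plant of this kind has at most $n$ states, eight observable events, and $\operatorname{delay}(G)\ge2^{n-16}$. Every solvable one with $n$ states has $\operatorname{delay}(G)\le2^{n+1}$.*

*(b) Solvability is EXPTIME-complete, already for a fixed observable alphabet. For some $\eta>0$, it cannot be decided in deterministic time $O(2^{\eta n})$.*

*Proof.* Let $W=C\times E$ consist of single controllable events, each labeled by itself. Let $\mathcal H$ consist of the sets $H_\varphi=\{(c,\varphi(c)):c\in C\}$ for all maps $\varphi:C\to E$. A pattern is admissible at the initial estimate if and only if it meets every $H_\varphi$. This holds if and only if it contains $\{c\}\times E$ for some $c$. The code is therefore faithful, and $N_o=2$.

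(a) Apply this code to Lemma 4. There are $2K+2$ states $(q,\varepsilon)$, six states $[X]$, one guard, and the states $\varepsilon,h',x,\bot$. This gives $2K+13$ states and delay at least $4^{K-1}$. Take $K=\lfloor(n-13)/2\rfloor$. The upper bound follows from Lemmas 1 and 2.

(b) Membership follows from Lemmas 1 and 2. Alternating linear space equals deterministic time $2^{O(m)}$ on inputs of length $m$ [12]. By padding and the time hierarchy theorem, this class contains a language that is EXPTIME-hard and cannot be decided in time $O(2^m)$. Fix a one-tape alternating machine for it that uses $K=O(m)$ cells, has binary branching, and has one accepting state.

View it as a ring machine whose cells are singletons, with $E=\{0,1\}$. Each existential move becomes an instruction that ignores $e$. Each pair of universal moves becomes one instruction in which $e$ selects the move. Let $I$ be the initial configuration, and let $J$ consist of the accepting state and all of $\mathbb Z_K\times B$. By Lemma 3, the input is accepted if and only if $\mu(R)<\infty$. Since $C$ and $E$ are fixed, Lemma 5 gives a polynomial-time reduction to plants with $O(m)$ states. Both claims follow. ∎

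## V. Exact Growth Rates

Theorem 1 matches the smallest bound of Lemma 2. To match the other three, we force the supervisor to visit exponentially many estimates between consecutive decrements of a hidden counter. The same plant states must store both the estimates and the counter.

### A. Programs on estimates

The *type* of a state in an estimate $(U,V)$ is the subset of $\{\mathsf N,\mathsf F\}$ that contains $\mathsf N$ if the state is in $U$ and $\mathsf F$ if it is in $V$. Fix $\beta\in\{3,4,6\}$, and put
$$\mathcal T_3=\{\emptyset,\{\mathsf F\}\},\qquad \mathcal T_4=\{\{\mathsf F\},\{\mathsf N,\mathsf F\}\},\qquad \mathcal T_6=2^{\{\mathsf N,\mathsf F\}}.$$

A *program* on the *data states* $1,\dots,r$ is a finite directed multigraph with an initial node that has no incoming edge. Each edge carries one of the instructions
$$\operatorname{swap}(i,j),\qquad \operatorname{test}(i,\tau),\qquad \operatorname{renew}(i,\tau),\qquad \operatorname{copy}(i,j),$$
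where $i\ne j$ and $\tau\in\mathcal T_\beta$. Divide each edge into two *steps*, and make each step a separate controllable observable event.

The nodes of the divided graph are *locations*. Give the initial location the code $\{0\}$, and give the other locations distinct $\lfloor b/2\rfloor$-element subsets of $\{1,\dots,b\}$ as codes. Here $b\ge2$ is logarithmic in the number of locations. No code contains another.

Besides the data states, the plant of the program has the following states:

- the initial state $q_0$ and a state $q_0'$;
- hubs $h,h'$, a guard $g$, a trap $t$, an exit $x$, and a sink $\bot$;
- *gates* $y'$, $y''$, and $y_\tau$ for $\tau\in\mathcal T_\beta$;
- *control states* $c_0,\dots,c_b$ and *feeders* $e_1,\dots,e_b$.

The fault transitions are $q_0\to q_0'$, $h\to h'$, and $y'\to y''$, together with transitions to $x$ from every data state, control state, feeder, and gate other than $y'$.

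The silent transitions are:

- from $h'$ to $g$, $y'$, $y''$, and every feeder;
- $h'\to y_\tau$ if $\mathsf F\in\tau$, and $y_\tau\to t$ otherwise;
- $h\to y_\tau$ if $\mathsf N\in\tau$, and $y_\tau\to x$ otherwise;
- for $\beta=4$ only, from $h'$ to every data state, and from $h$ to $t$ and every control state.

An uncontrollable observable event $o$ takes $q_0$ to $h$ and $q_0'$ to $c_0$. The event $z$ takes $x$ and $\bot$ to $\bot$. A step from location $\ell$ to location $\ell'$ has the transitions
$$h\to h,\quad t\to t,\quad g\to x,\quad c_j\to t\ \ (j\notin\operatorname{code}(\ell)),\quad e_j\to c_j\ \ (j\in\operatorname{code}(\ell')).$$
Each data state loops on the step, unless the table below says otherwise for that state. The table also lists all observable transitions of the gates.

| Instruction | First step | Second step |
|---|---|---|
| $\operatorname{swap}(i,j)$ | $i\to j$, $j\to i$ | loops only |
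| $\operatorname{test}(i,\tau)$ | $i\to y_\tau$ | $y_\tau\to i$ |
| $\operatorname{renew}(i,\tau)$ | no transition at $i$ | $y_\tau\to i$ |
| $\operatorname{copy}(i,j)$ | $i\to y'$, $j\to y''$ | $y'\to i$, $y''\to j$ |

The plant has $r+2b+O(1)$ states and satisfies (A1). For $\beta=3$, non-faulty strings reach only $q_0$ and $h$, and faulty strings reach neither. The plant is then fault-recording. For $\beta=4$, the unobservable reach of $h$ is $Q\setminus\{q_0,q_0',\bot\}$. This set, $\{q_0,q_0'\}$, and $\{\bot\}$ are then the only observer states, so the plant is an SPA.

After $o$ and any sequence of steps, we have $h\in U\setminus V$ and $g,x\in V$. A pattern is then admissible if and only if it contains a step. Call such an estimate *fatal* if $t\in V$ or $x\in U$.

**Lemma 6.** *A valid supervisor never reaches a fatal estimate. A sequence of steps after $o$ avoids fatal estimates if and only if it follows the program from its initial node and starts $\operatorname{test}(i,\tau)$ only when the type of $i$ is a subset of $\tau$.*

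*Along such a sequence, let $T=V(u)\cdot w$, where $u$ and $uw$ end between instructions. The instructions have the following effects, and they change no other data state.*

| Instruction | Effect on types | Effect on the data states in $T$ |
|---|---|---|
| $\operatorname{swap}(i,j)$ | exchanges those of $i$ and $j$ | exchanges $i$ and $j$ |
| $\operatorname{test}(i,\tau)$ | gives $i$ type $\tau$ | none |
| $\operatorname{renew}(i,\tau)$ | gives $i$ type $\tau$ | removes $i$ |
| $\operatorname{copy}(i,j)$, when $i,j\in V$ | none | adds $j$ if $i\in T$ |

*If $w\ne\varepsilon$, then $T$ contains only data states and possibly $x$.*

*Proof.* If $t\in V$, liveness forces the supervisor to allow an infinite sequence of steps. Both the faulty run at $t$ and the non-faulty run at $h$ follow it. If $x\in U$, both a faulty and a non-faulty run follow the uncontrollable sequence $zz\cdots$. In either case, the delay is infinite.

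By induction, at location $\ell$ the control states in $V$ are exactly those indexed by $\operatorname{code}(\ell)$. Indeed, a step leaving $\ell$ is undefined at these states, and the feeders supply the next code. A step leaving any other location sends one of them to $t$, since no code contains another.

Gates have no outgoing transitions on first steps, so their earlier contents play no role. After the first step of $\operatorname{test}(i,\tau)$, the type of $y_\tau$ is the union of $\tau$, supplied by the hubs, and the former type of $i$. An extra $\mathsf F$ passes to $t$, and an extra $\mathsf N$ passes to $x$. No other transition along the program can put $t$ in $V$ or $x$ in $U$. The effects on types now follow from the table of steps. In particular, the fault transition $y'\to y''$ transfers no label $\mathsf N$. For $\beta=4$, the label $\mathsf F$ supplied to the data states is already in every type.

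After one step, $T$ contains neither hub, so it receives none of the labels that they supply. Its data states therefore evolve as stated. Its feeders, guard, and control states disappear within two steps. No second step leads into a gate, and $t\notin V$. This proves the last claim. ∎

### B. The lower bound

**Proposition 1.** *Let $\beta\in\{3,4,6\}$, $k\ge2$, and $r=\beta k$. There is a program of size polynomial in $r$ whose plant is solvable and has $\operatorname{delay}(G)=\Omega(\beta^r/r^{3/2})$.*

*Proof.* A *layout* is a map $\kappa:\{1,\dots,r\}\to\mathcal T_\beta$ that takes each type containing $\mathsf F$ exactly $2k$ times and each other type exactly $k$ times. Let $\Lambda$ be the number of layouts, and let $s$ be the number of states whose type in a layout contains $\mathsf F$. Stirling's formula for the multinomial coefficient $\Lambda$ gives
$$2^s\Lambda=\Omega(\beta^r/r^{3/2}). \tag{2}$$
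Order the types linearly, with those containing $\mathsf F$ first, and let $\kappa_0$ be the sorted layout. Under $\kappa_0$, the data states in $V$ are $1,\dots,s$. We describe three subroutines, whose variables are stored in the nodes of the program.

*Reading.* Suppose that the current types form a layout $\kappa$. To learn $\kappa(i)$, execute $\operatorname{test}(j,\tau_j)$ for $j=1,\dots,r$. The supervisor chooses each $\tau_j$, and counters restrict its choices so that $(\tau_1,\dots,\tau_r)$ is a layout. The program remembers $\tau_i$.

A valid supervisor must complete this scan without reaching a fatal estimate. By Lemma 6, $\kappa(j)\subseteq\tau_j$ for all $j$. Both layouts contain the same total number of labels, so $\tau_j=\kappa(j)$ for all $j$. Thus, a valid supervisor reads truthfully. A truthful reading is not fatal, and it changes neither the types nor the data states in $T$.

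*The tour.* Starting at $\kappa_0$, run through all layouts in lexicographic order by the classical successor algorithm [13, §7.2.1.2]. Find the largest $i$ with $\kappa(i)<\kappa(i+1)$ and the largest $j$ with $\kappa(i)<\kappa(j)$. Swap $i$ and $j$, and reverse the segment after $i$. When no such $i$ exists, reverse the whole layout, which restores $\kappa_0$.

This uses readings, swaps, and a constant number of variables bounded by $r$, and hence polynomially many nodes. With truthful readings, the swaps compose to a fixed permutation of the data states. Append at most $r$ swaps that undo it. The resulting tour takes at least $\Lambda$ steps, and it restores both the types and the data states in $T$.

*Decrementing.* At layout $\kappa_0$, write $\operatorname{renew}(i)$ for $\operatorname{renew}(i,\kappa_0(i))$. For $1\le j<s$, the subroutine $\operatorname{dec}_j$ executes, in order:

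1. $\operatorname{renew}(s)$, then $\operatorname{copy}(i,s)$ for all $i<j$;
2. $\operatorname{copy}(j,i)$ for all $i<j$, then $\operatorname{renew}(j)$;
3. $\operatorname{copy}(s,i)$ for all $i<s$, then $\operatorname{renew}(s)$.

This implements a letter of the counter in [10, Theorem 4]. It preserves all types and ends with $s\notin T$. Put $\operatorname{val}(T)=\sum 2^{i-1}$, summed over the data states $i<s$ in $T$. If $T$ contains some $i<j$, the value becomes its maximum $2^{s-1}-1$. Otherwise, it decreases by one if $j\in T$ and is unchanged if $j\notin T$.

*The program.* First execute $\operatorname{renew}(i,\kappa_0(i))$ for all $i$, which establishes $\kappa_0$. Then repeat the following forever: the supervisor chooses $j$, the program executes $\operatorname{dec}_j$, and the program makes a tour.

To see that the plant is solvable, let the supervisor enable one step at a time and read truthfully. Let it periodically repeat the sequence of indices $j$ that counts from $2^{s-1}-1$ down to zero. If $u$ ends at the start of a period and $w$ is that period, Lemma 6 gives $V(u)\cdot w\subseteq\{x\}$. The only event at $x$ is $z$, which makes the estimate certain because $x\notin U$. Hence the supervisor is valid.

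Now take any valid supervisor, and follow an infinite closed-loop sequence of steps. Let $u$ end just after $\kappa_0$ is first established. Then $\operatorname{val}(V(u))=2^{s-1}-1$, and each iteration lowers the value by at most one. After $2^{s-1}-2$ iterations, we still have $V(u)\cdot w\ne\emptyset$ and $h\in U(uw)$. The delay thus exceeds $(2^{s-1}-2)\Lambda\ge2^{s-2}\Lambda$, and (2) applies. ∎

**Theorem 2.** *In each class below, the maxima of $\operatorname{delay}(G)$ and of $\operatorname{mem}(G)$ over the solvable plants with at most $n$ states are both $\beta^{\,n\pm O(\log n)}$.*

| Class | $\beta$ |
|---|---|
| Fault-recording SPAs | 2 |
| Fault-recording plants | 3 |
| SPAs | 4 |
| All plants | 6 |

*The lower bounds use one fault event and polynomially many events in total. They hold with $N_o=2$ for $\beta=2$, and with $N_o=3$ for $\beta=4$.*

*Proof.* Lemmas 1 and 2 give the upper bounds. The lower bound on the delay for $\beta=2$ is Theorem 1(a). For the other bases, the plants of Proposition 1 belong to the stated classes and have $r+O(\log r)$ states. We may therefore take $r=n-O(\log n)$. Finally, Lemma 1 gives $\operatorname{mem}(G)\ge\operatorname{delay}(G)/n^2$. ∎

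**Remark 1.** In the plants of Theorems 1 and 2, every inadmissible pattern deadlocks a run that contains an undetected fault. The lower bounds therefore remain true if liveness is weakened to forbid only such deadlocks. ■

## VI. Relaxing the Finiteness Assumption

We now identify the property of $P(\Psi(\Sigma_f))$ that makes the hidden computation possible.

**Definition 2.** A language $F$ *has a fork* if there are words $u,v,v_0,v_1$ and distinct controllable events $a,b$ such that
$$u\,\{v\,a\,v_0,\ v\,b\,v_1\}^*\subseteq F.$$
⋄

Finite languages have no fork. Neither do languages with subexponentially many words of length at most $m$, or languages that use at most one controllable event.

**Proposition 2.** *Suppose that $P(\Psi(\Sigma_f))$ has no fork. Then solvability is decidable in time polynomial in the sizes of $G$ and its diagnoser. If $G$ is solvable, one can compute within the same time a valid supervisor that depends only on the current estimate and has delay at most $\sum_{(U,V)}|V|$.*

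*Proof.* Call an infinite diagnoser path $D_0\sigma_1D_1\sigma_2\cdots$ *bad* if it has no certain estimate and, for some $i$, we have $V_i\cdot\sigma_{i+1}\cdots\sigma_j\ne\emptyset$ for all $j\ge i$. Adding or removing a finite prefix does not affect badness. An estimate is *winning* if some history-dependent choice of admissible patterns allows no bad path from it. If $G$ is solvable, its initial estimate is winning.

For a map $\rho$ from estimates to patterns, form a graph on the pairs $(D,q)$, where $D=(U,V)$ is not certain and $q\in V$. It has an edge from $(D,q)$ to a vertex $(D\sigma,q')$ whenever $\sigma\in\rho(D)$ and $q'\in\{q\}\cdot\sigma$. The map $\rho$ allows a bad path if and only if this graph has a cycle over estimates reachable under $\rho$. If there is no such cycle, the delay is at most the number of vertices. It therefore suffices to compute the winning estimates and one map $\rho$ that wins from all of them.

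Process the strongly connected components of the diagnoser in reverse topological order, and let $\mathcal C$ be the current one. A feasible event at $D\in\mathcal C$ is *internal* if it leads into $\mathcal C$. Otherwise, it is a *safe exit* if it leads to a winning estimate, and an *unsafe exit* if it does not. A winning strategy never enables an unsafe exit. After a safe exit, we use the part of $\rho$ already computed. There are three cases.

*Case 1: the estimates of $\mathcal C$ are certain.* They are all winning, and $\rho$ enables every event.

In the other cases, no estimate of $\mathcal C$ is certain. Call $(U,V)$ *exposed* if some state of $U$ has a fault transition. Every observation leading to an exposed estimate belongs to $P(\Psi(\Sigma_f))$.

*Case 2: no estimate of $\mathcal C$ is exposed.* Every internal transition from $(U,V)$ to $(U',V')$ under $\sigma$ then satisfies $V'=V\cdot\sigma$. By strong connectivity, the sets $V$ in $\mathcal C$ are all empty or all nonempty. If they are empty, no internal path is bad, and the task is the safety game of avoiding unsafe exits. If they are nonempty, every infinite internal path is bad, and the task is the reachability game of forcing a safe exit. Both games have positional solutions computable in polynomial time, with patterns tested as in Lemma 1.

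*Case 3: some estimate of $\mathcal C$ is exposed.* No $D\in\mathcal C$ has two controllable internal events $a,b$. Otherwise, we would obtain a fork by letting $u$ lead to the exposed estimate, $v$ lead from there to $D$, and $av_0$ and $bv_1$ lead back.

Let $\rho(D)$ consist of the uncontrollable observable events and the controllable safe exits. If this pattern is not admissible, add the controllable internal event, if there is one. Call $D$ *blocked* if $\rho(D)$ is still inadmissible or contains an unsafe exit.

Suppose that some pattern $\gamma$ is admissible at $D$ and has no unsafe exit. Then $D$ is not blocked. Moreover, $\gamma$ contains every internal event of $\rho(D)$, because each such event is uncontrollable or necessary for admissibility. Hence, a strategy that wins from $D$ allows every internal path from $D$ that $\rho$ allows.

It follows that $D$ is winning if and only if these paths meet no blocked estimate and none of them is bad. In that case, $\rho$ itself wins from $D$. Both conditions are checked by reachability and by cycle detection in the graph above. ∎

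**Theorem 3.** *Fix a finite alphabet with a set of controllable events, and a language $F$ over it. Consider the fault-recording SPAs with $P(\Psi(\Sigma_f))\subseteq F$, which may have additional observable events.*

*(a) If $F$ has no fork, solvability is decidable in polynomial time on this class. Every solvable plant has a valid supervisor that depends only on the observer state and has delay at most $n$.*

*(b) If $F$ has a fork, solvability is EXPTIME-complete on this class, and $\operatorname{delay}(G)$ and $\operatorname{mem}(G)$ can be $2^{\Omega(n)}$. This holds with $N_o$ bounded by a constant that depends only on $F$.*

*Proof.* Part (a) follows from Proposition 2, since a fault-recording SPA has at most $n$ estimates and their sets $V$ are disjoint.

For (b), put $w_0=vav_0$ and $w_1=vbv_1$. Take either game from the proof of Theorem 1, and fix $m$ with $2^m\ge|C|$. Let $W=\{w_0,w_1\}^{m+1}$. The first $m$ blocks determine $c$ through a surjection $\{0,1\}^m\to C$, and the last block determines $e$ through a surjection $\{0,1\}\to E$. Let $\mathcal H=\{H_0,H_1\}$, where $H_i$ consists of the words whose last block is $w_i$.

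The prefix tree of $W$ branches only between $a$ and $b$, once in each block. Admissibility requires the unique continuation at a non-branching prefix, and at least one of $a,b$ at each of the first $m$ branchings. At the last branching, the two guards require both. There are no other requirements. Since $a$ and $b$ are controllable, the code is faithful.

Precede the plant of Lemma 5 by a path of new non-faulty states that reads $u$. Every live supervisor must allow this path. The result is a fault-recording SPA with $P(\Psi(\Sigma_f))=uW^*\subseteq F$. It has $O(|R|)$ states and $|u|+|\Pi|+1$ observer states. The claims follow as in Theorem 1, with Lemma 1 for the memory bound. ∎

Since $\mathrm P\ne\mathrm{EXPTIME}$, the two cases are separated unconditionally.

**Example 1.** Let the initial state loop on an uncontrollable observable event $a$ and have a fault transition to $h'$. Let $h'$ have silent transitions to states $1,\dots,m$. Let $a$ take $i$ to $i+1$ for $i<m$, and let $z$ take $m$ and $\bot$ to $\bot$. Then $P(\Psi(\Sigma_f))=a^*$ has no fork and $N_o=2$, while the delay is $m=n-3$. Thus, the bound in Theorem 3(a) is tight up to an additive constant, and it cannot be replaced by a function of $N_o$. ■

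**Remark 2.** Active prognosis behaves differently (compare [6]). A live closed loop is prognosable if and only if, after every observation with an exposed estimate, all sufficiently long continuations have certain estimates. To enforce this, compute the attractor of the certain estimates, and then avoid the exposed estimates outside it. This takes time polynomial in the sizes of the plant and its diagnoser. Hence, on fault-recording SPAs with live closed loops, active diagnosis has no polynomial-time reduction to active prognosis. ■

## VII. Active Diagnosis of Modular DESs

In a synchronous product, the tape of a ring machine can be exponentially long while all observers stay small.

**Theorem 4.** *Consider products $G=G_0\parallel G_1\parallel\dots\parallel G_l$ in which unobservable events may be shared. Solvability of $G$ by a monolithic supervisor is 2EXPTIME-complete. For every $l\ge1$, there is a solvable product with polynomially many events and $\operatorname{delay}(G)\ge4^{2^l-1}$. Both lower bounds hold under the following restrictions:*

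- *$G$ and all its modules are fault-recording SPAs satisfying (A1);*
- *$G_0$ has a constant number of states, and $G_0$ and $G$ each have two observer states;*
- *$G_1,\dots,G_l$ are fault-free and have six states and one observer state each.*

*Proof.* Membership follows by applying Lemmas 1 and 2 to the product.

For the delay bound, take the machine of Lemma 4 with $K=2^l$. For hardness, take a fixed alternating machine that uses $2^l$ cells on inputs of length $l$ and accepts a 2EXPTIME-hard language. It exists by [12] and padding. Turn it into a ring machine as in Theorem 1(b).

Put $A=Z\cup B$ and $\Gamma=C\times E$. Replace each machine state $\zeta$ by copies $(\zeta,i)$, $i\in\mathbb Z_K$, with the same outgoing transitions, and direct its incoming transitions to $(\zeta,0)$. This does not change $\mu(R)$. Writing offsets in binary, we now have $R=A\times\{0,1\}^l$.

A *box* is a relation $\theta=\theta_1\times\dots\times\theta_l$ on $\{0,1\}^l$, where each $\theta_j$ is a relation on $\{0,1\}$. For $a,a'\in A$ and $\sigma\in\Gamma$, the relation
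$$\{(i,i'):(a',i')\in\Delta((a,i),\sigma)\}$$
is a union of polynomially many boxes, computable in polynomial time. Indeed, adding $\pm1$ splits into cases according to the length of the carry, and the condition $i\ne0$ splits according to a nonzero bit. The remaining transitions lead from $\{0\}$, or from all offsets, to a constant offset or to a track of $I$. Each track of $I$ is a union of $O(l)$ subcubes.

For each box $\theta$ in this union, introduce a silent event $(a,\sigma,a',\theta)$ shared by all modules. The events of $\Gamma$ are controllable, observable, and shared by all modules. All other events are private.

For $j\ge1$, module $G_j$ has the states $\iota,0,1,*,0',1'$, of which $\iota$ is initial.

- Private silent transitions lead from $\iota$ to $0$, $1$, and $*$, and from $*$ to $0'$ and $1'$.
- Every event of $\Gamma$ loops at $\iota$, $0$, and $1$, and it takes $0'$ to $0$ and $1'$ to $1$.
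- An event with box $\theta$ takes $d\in\{0,1\}$ to $0'$, $1'$, or $*$ according as $\theta_j(d)$ is $\{0\}$, $\{1\}$, or $\{0,1\}$. It is undefined if $\theta_j(d)$ is empty.

Module $G_0$ has the initial state $h$, the states $h',x,\bot$, the guards $H_\varphi$ of Theorem 1, and the states in $A\cup(A\times\Gamma)$.

- The fault takes $h$ to $h'$. Private silent transitions lead from $h'$ to every state other than $h,h',\bot$.
- An event $\sigma\in\Gamma$ loops at $h$ and takes $a$ to $(a,\sigma)$. It takes $H_\varphi$ to $x$ if $\sigma\in H_\varphi$.
- The event $(a,\sigma,a',\theta)$ takes $(a,\sigma)$ to $a'$.
- The event $z$ takes $x$, $\bot$, and every state in $A\cup(A\times\Gamma)$ to $\bot$.

Each module satisfies (A1) and has the stated observer, and the product has no unobservable cycle. Private unobservable events lead from the initial global state to every global state whose first component is not $\bot$. The initial state loops on $\Gamma$, so this set is the observer state after every word in $\Gamma^*$. After $z$, the observer state is its complement. A string is faulty exactly when it moves $G_0$ out of $h$.

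A global state can lack both $z$ and an unobservable transition only if $G_0$ is at a guard $H_\varphi$ and no module is at $\iota$ or $*$. Its possible events are then exactly those of $H_\varphi$. Thus, $G$ satisfies (A1), and the admissible patterns are those of Theorem 1.

Let $V$ be the faulty part of the initial estimate. Identify $(a,i)\in R$ with the global state $(a,i_1',\dots,i_l')$. After an event $\sigma\in\Gamma$, a faulty run can execute another event of $\Gamma$ only by taking one shared silent event and then resolving every $*$. This is exactly one transition of $\Delta$ under $\sigma$. By induction, for $w\in\Gamma^+$, the states of $V\cdot w$ that can execute an event of $\Gamma$ are exactly those of $R_w$.

Property (∗) therefore holds, and the proof of Lemma 5 applies. The product is solvable if and only if $\mu(R)<\infty$, and its delay is then at least $\mu(R)$. Both lower bounds follow. ∎

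## VIII. Conclusion

For live closed loops, the size of the observer bounds neither the delay nor the complexity of active diagnosis. With alphabets of polynomial size, the worst-case optimal delay and supervisor size grow with base 6 for general plants and base 4 for SPAs. The bases drop to 3 and 2 when the states record the fault. For fault-recording SPAs, the finiteness assumption of [7] can be weakened to the absence of a fork while keeping polynomial synthesis and observer-based supervisors. Any language of permitted fault observations that contains a fork already gives EXPTIME-completeness.

The constructions for the bases 3, 4, and 6 use a growing observable alphabet. We leave open whether a fixed observable alphabet attains the same bases, and what the exact polynomial factors are.
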